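\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{NN}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Entr}{Entr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Sharp Rates for Learning Optimal Risk Sharing Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Two agents with law-invariant convex risk measures share a loss whose law is known only through $N$ observations. Burzoni, Doldi and Monzio Compagnoni proved that the empirical optimal allocations converge if one risk measure is strictly convex and, on $L^\infty$, both have the Lebesgue property. We remove the Lebesgue property and, for bounded losses, determine the speed of convergence in terms of the modulus of convexity. For every modulus we prove matching lower bounds, valid for all estimators. With one entropic agent and a density bounded below, the optimal worst-case rate is $N^{-1/2}$ in $L^2$ and $N^{-1/3}$ in the uniform norm. For general laws it is $N^{-1/4}$ in $L^2$. The rates are attained by ReLU networks, whose worst-case approximation error we show to be of order $m^{-2}$ in the width $m$.
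\end{abstract}

\section{Introduction}
Two agents, with risk measures $\rho_1$ and $\rho_2$, have to divide a random loss $X$. The least total risk they can reach is the \emph{inf-convolution}
\begin{equation}\label{eq:infconv}
\rho_1\square\rho_2(X):=\inf\{\rho_1(Y)+\rho_2(Z)\ :\ Y+Z=X\},
\end{equation}
and the minimizers are the \emph{optimal allocations}. This formulation of risk sharing is due to \cite{BE}. For law-invariant convex risk measures, \cite{JST08,FS} showed that some optimal allocation has the form $(\varphi(X),X-\varphi(X))$, with $\varphi$ and $\Id-\varphi$ increasing. The function $\varphi$ is the contract that the agents sign. A market with more agents is treated one share at a time, by taking for $\rho_2$ the inf-convolution of all the other risk measures.

Our starting point is the work of Burzoni, Doldi and Monzio Compagnoni \cite{BDM}, who compute $\varphi$ by training a neural network on a sample of $X$. They show that networks approximate the value \eqref{eq:infconv} (Theorems 2.8 and 2.11 there). Their main convergence result, Theorem 3.3, states that the empirical values and the exact empirical optimal allocations converge almost surely. It assumes that $\rho_1$ is strictly convex and, on $L^\infty$, that both risk measures have the Lebesgue property. These theorems give no rate in the sample size or in the size of the network.

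The estimation of the \emph{value} is well studied, since $\rho_1\square\rho_2$ is again a risk measure. Consistency is treated in \cite{Sh,KSZ} and non-asymptotic rates in \cite{BT}. For coherent risk measures and a fixed bounded law, consistency is known not to need the Lebesgue property; see the discussion in \cite{Ka}, which also proves uniform error and regret bounds. Such results do not say how far the estimated \emph{allocation} is from the true one. Rates for minimizers are obtained in \cite{Kr} for parametric programs with divergence risk measures, and grid approximations of risk sharing with distortion risk measures are studied in \cite{BBL}. We know of no earlier sharp rates for the function $\varphi$.

We strengthen the results of \cite{BDM} in four steps. Theorem \ref{thm:approx} quantifies the approximation by networks. Theorem \ref{thm:cons} proves convergence of the trained networks on every $L^p$ without the Lebesgue property, and convergence to the set of optimizers without strict convexity. Our main results are Theorem \ref{thm:rates}, which gives finite-sample bounds for the allocation of a bounded loss, and Theorem \ref{thm:lower}, which gives matching lower bounds. Each lower bound holds for one pair of risk measures, fixed for all $N$ and known to the statistician.

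Two families of risk measures appear throughout:
\begin{enumerate}
\item the entropic risk measures $\Entr_\beta(Y):=\beta\log\E[e^{Y/\beta}]$, $\beta>0$, with $\Entr:=\Entr_1$;
\item the spectral risk measures $S_h(Y):=\int_0^1h(u)q_Y(u)\,du$, where $q_Y$ is the quantile function of $Y$ and $h$ is a \emph{spectral density}, that is, an increasing probability density on $(0,1)$.
\end{enumerate}
The following special cases illustrate the results. The loss takes values in $[0,1]$, the risk measures $\rho_2$ and $\rho$ are arbitrary, and $\kappa>0$ is small and fixed.
\begin{center}
\begin{tabular}{|l|l|c|c|c|}
\hline
$\rho_1$ & law of $X$ & $L^2$ error & uniform error & network width\\
\hline
$\Entr$ & density bounded below & $N^{-1/2}$ & $N^{-1/3}$ & $N^{1/2}$\\
$\kappa\Entr+(1-\kappa)\rho$ & density bounded below & $N^{-1/4}$ & $N^{-1/6}$ & $N^{1/4}$\\
$\Entr$ & arbitrary & $N^{-1/4}$ & -- & $N^{1/4}$\\
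\hline
\end{tabular}
\end{center}
Every error rate is optimal in the worst case, and the width has the least order that achieves the $L^2$ rate with one hidden layer. The second row is the entropic instance of the perturbation proposed in \cite[Lemma 2.4]{BDM} to enforce uniqueness.

Several of our tools are classical. Deducing stability of minimizers from growth or smoothness is standard \cite{Mo,BS}. Comparing contracts by matching means and counting crossings is a technique from reinsurance \cite{Oh,CL}. The lower bounds use Le Cam's two-point method \cite{Ts} and Rockafellar's construction of a convex function from its subgradients \cite{Ro}. The main work is to build risk measures that respect a prescribed modulus of convexity while making the optimal allocation as unstable as that modulus allows, at all scales at once.

We end with notation. Random variables are losses; the sign convention of \cite{BDM} is recovered by $X\mapsto-X$. Increasing is meant in the weak sense. We write $\ip hY:=\E[hY]$ and $\sd:=\sqrt{\Var}$. A law $\nu$ has distribution function $F_\nu$ and quantile function $q_\nu$. Allocations matter only up to a cash transfer, so we measure an error $g$ by
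\[
\Var_\nu(g):=\inf_{c\in\R}\int(g-c)^2d\nu\qquad\text{and}\qquad\osc(g):=\max_{[0,1]}g-\min_{[0,1]}g .
\]
If $g(0)=0$, then $\max_{[0,1]}|g|\le\osc(g)$.

\section{The theoretical framework}
By law invariance we may work on $\Omega=(0,1)$ with Lebesgue measure. Then $q_\nu$ is itself a random variable with law $\nu$.

\begin{definition}
Let $p\in[1,\infty]$. A \emph{risk measure} is a convex, increasing, law-invariant map $\rho:L^p\to\R$ with $\rho(0)=0$ and $\rho(Y+c)=\rho(Y)+c$ for $c\in\R$. It is \emph{strictly convex} if it is strictly convex on each segment $[Y,Y']$ with $Y-Y'$ nonconstant. On $L^\infty$, it has the \emph{Lebesgue property} if it is continuous along uniformly bounded, a.s.\ convergent sequences.
\end{definition}

Every risk measure is $1$-Lipschitz for $\|\cdot\|_\infty$. Let
\[
\cA:=\{f:\R\to\R\ :\ f(0)=0,\ f\text{ and }\Id-f\text{ are increasing}\}.
\]
Its elements are $1$-Lipschitz, so $\cA$ is compact for locally uniform convergence. Given $\rho_1,\rho_2$ and a law with $q_\nu\in L^p$, set
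\[
R_\nu(f):=\rho_1(f(q_\nu))+\rho_2(q_\nu-f(q_\nu)),\qquad V(\nu):=\rho_1\square\rho_2(q_\nu).
\]
We call $\varphi\in\cA$ \emph{optimal for $\nu$} if $R_\nu(\varphi)=V(\nu)$. The next theorem collects the known facts that we use.

\begin{theorem}\label{thm:known}
Let $\rho,\rho_1,\rho_2$ be risk measures on $L^p$.
\begin{enumerate}
\item[(i)] {\rm\cite[Theorem 2.5]{FS}} $\rho_1\square\rho_2$ is a risk measure, and every $\nu$ with $q_\nu\in L^p$ has an optimal $\varphi\in\cA$.
\item[(ii)] {\rm\cite{BF,JST06}} If $p<\infty$, then $\rho$ is norm continuous. If $p=\infty$, then $\rho(Y)\le\liminf_n\rho(Y_n)$ whenever $Y_n\to Y$ a.s.\ and boundedly.
\item[(iii)] {\rm\cite[Section 4.5]{FSch}} If $Y,Y'\in L^\infty$ and $\int_u^1q_Y\le\int_u^1q_{Y'}$ for all $u\in(0,1)$, then $\rho(Y)\le\rho(Y')$.
\end{enumerate}
\end{theorem}

If $\rho_1$ is strictly convex, two optimal functions differ by a constant on the support of $\nu$, since otherwise their average would do better. To quantify strict convexity we use the Jensen gap
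\[
J_\rho(Y,Y'):=\tfrac12\rho(Y)+\tfrac12\rho(Y')-\rho\big(\tfrac12(Y+Y')\big)\ge0 .
\]

\begin{definition}
A \emph{modulus} is a convex, strictly increasing, $1$-Lipschitz function $\psi$ on $[0,\infty)$ with $\psi(0)=0$. Let $\rho$ be a risk measure.
\begin{itemize}
\item $\rho$ \emph{has modulus} $\psi$ if $J_\rho(Y,Y')\ge\psi(\Var(Y-Y'))$ for all increasing $Y,Y':(0,1)\to[0,1]$.
\item $\omega_\rho(t)$ is the supremum of $|\rho(Y)-\rho(Y')|$ over all $[-1,2]$-valued $Y,Y'$ with $\|Y-Y'\|_1\le t$.
\item $\rho$ is \emph{$L$-smooth} if $\omega_\rho(t)\le Lt$ for all $t$, and $J_\rho(Y,Y')\le L\|Y-Y'\|_2^2$ for all $[-1,2]$-valued $Y,Y'$.
\end{itemize}
We put $\omega:=\min\{\omega_{\rho_1},\omega_{\rho_2}\}$. A law on $[0,1]$ is \emph{$b$-regular} if it has a density that is at least $b>0$ on $[0,1]$.
\end{definition}

The inverse of a modulus is concave and satisfies $\psi^{-1}(t)\ge t$. Testing with constants gives $\omega_\rho(t)\ge t$ for $t\le1$; in particular $L\ge1$. The next lemma shows that these notions quantify the hypotheses of \cite{BDM} and add nothing to them.

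\begin{lemma}\label{lem:modulus}
If $\rho$ has the Lebesgue property, then $\omega_\rho(t)\to0$ as $t\downarrow0$. If it is also strictly convex, it has a modulus.
\end{lemma}
\begin{proof}
By Helly's theorem, a uniformly bounded sequence of increasing functions has an a.e.\ convergent subsequence. If $\|Y_n-Y_n'\|_1\to0$, then $\|q_{Y_n}-q_{Y_n'}\|_1\to0$. Every subsequence thus has a further one along which both quantile functions converge to the same limit. This proves the first claim.

For the second, let $\gamma(t)$ be the infimum of $J_\rho(Y,Y')$ over increasing $[0,1]$-valued pairs with $\Var(Y-Y')\ge t$. Then $\gamma$ is increasing. By Helly's theorem, the Lebesgue property and strict convexity, $\gamma(t)>0$ for $t>0$. Hence $\psi(t):=\int_0^t\min\{1,\gamma(r)\}dr$ is a modulus, and $\psi\le\gamma$ on $[0,1]$, which contains all the variances concerned.
\end{proof}

We shall often need estimates for $\Entr_\beta$. Its gradient is $H_\beta(Y):=e^{Y/\beta}/\E[e^{Y/\beta}]$, and we write $H:=H_1$. Suppose that each of $Y,Y'$ takes values in an interval of length $r$, and put $K:=e^{r/\beta}$ and $W:=Y'-Y$. Along the segment $[Y,Y']$ we have $K^{-1}\le H_\beta\le K$, and the derivative of $H_\beta$ is $\beta^{-1}H_\beta\cdot(W-\ip{H_\beta}W)$. The second derivative of $\Entr_\beta$ is therefore $\beta^{-1}$ times the variance of $W$ under the density $H_\beta$. This variance lies between $K^{-1}\Var W$ and $K\Var W$, so
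\begin{gather}
\frac{\Var W}{8\beta K}\le J_{\Entr_\beta}(Y,Y')\le\frac{K\Var W}{8\beta},\qquad \|H_\beta(Y')-H_\beta(Y)\|_2\le\frac{K}{\beta}\sd W,\label{eq:ent1}\\
\frac{\Var W}{2\beta K}\le\Entr_\beta(Y')-\Entr_\beta(Y)-\ip{H_\beta(Y)}W\le\frac{K\Var W}{2\beta}.\label{eq:ent2}
\end{gather}
In particular, $\Entr_\beta$ is $L$-smooth for some $L$. Moreover, $\kappa\Entr_\beta+(1-\kappa)\rho$ has a linear modulus for every risk measure $\rho$ and every $\kappa\in(0,1]$.

\subsection{Approximation rates for neural networks}
For $m\in\N$, let $\cN_m$ be the set of piecewise affine $f\in\cA$ with at most $2m$ breakpoints. Each of them is a ReLU network with one hidden layer of at most $2m+2$ units. Linear interpolation shows that $\bigcup_m\cN_m$ is dense in $\cA$. We also set $\cN_\infty:=\cA$, with $m^{-2}:=0$ for $m=\infty$.

Approximating an optimal $\varphi$ uniformly gives an error of order $1/m$ in the total risk. Matching conditional means does better, although $\varphi$ is only Lipschitz.

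\begin{theorem}\label{thm:approx}
Let $\rho_1,\rho_2$ be risk measures, $\nu$ a law on $[0,1]$ and $m\in\N$. Then
\[
0\le\inf_{f\in\cN_m}R_\nu(f)-V(\nu)\le\omega(m^{-2}).
\]
If $\nu$ is $b$-regular, the difference is also at most $4/(bm^2)$.
\end{theorem}
\begin{proof}
The map $f\mapsto\Id-f$ preserves $\cN_m$ and exchanges the agents. It is therefore enough to prove the first bound with $\omega_{\rho_1}$ in place of $\omega$. Let $\varphi$ be optimal and $q:=q_\nu$.

Fix a grid $0=x_0\le\dots\le x_m=1$, and put $I_j:=(x_{j-1},x_j)$ and $d_j:=\varphi(x_j)-\varphi(x_{j-1})$. For $a\in[x_{j-1},x_j-d_j]$, the function $\varphi(x_{j-1})+\min\{(x-a)^+,d_j\}$ agrees with $\varphi$ at the endpoints of $I_j$. On $I_j$ it lies above $\varphi$ for the smallest $a$ and below $\varphi$ for the largest. For some $a=a_j$ it thus has the same $\nu$-integral over $I_j$ as $\varphi$. Define
\[
f(x):=\sum_{j=1}^m\min\{(x-a_j)^+,d_j\},\qquad T(u):=\int_u^1(f-\varphi)(q(v))\,dv .
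\]
Then $f\in\cN_m$. On $I_j$, the difference $f-\varphi$ is nonpositive up to $a_j$, increasing on $[a_j,a_j+d_j]$, and nonnegative afterwards. It vanishes at the grid points. The sets $E_j:=q^{-1}(I_j)$ are intervals of length $\nu(I_j)$, and $(f-\varphi)(q)$ has integral zero on each. Hence $T=0$ outside $\bigcup_jE_j$, and
\begin{equation}\label{eq:T}
0\le T(u)\le|I_j|\,|E_j\cap(u,1)|,\qquad u\in E_j .
\end{equation}
All the shares involved are increasing functions on $(0,1)$. Since $T\ge0$, Theorem \ref{thm:known}(iii) gives $\rho_2(q-f(q))\le\rho_2(q-\varphi(q))$. It remains to choose the grid so as to control $\rho_1(f(q))$.

For a general $\nu$, take $x_j:=\min\{x\in[0,1]:x+F_\nu(x)\ge2j/m\}$. Then $|I_j|+\nu(I_j)\le2/m$, so $|I_j|\nu(I_j)\le m^{-2}$. By \eqref{eq:T}, $T(u)\le\min\{m^{-2},1-u\}$. Theorem \ref{thm:known}(iii) now gives
\[
\rho_1(f(q))\le\rho_1\big(\varphi(q)+\mathbf 1_{(1-m^{-2},1)}\big)\le\rho_1(\varphi(q))+\omega_{\rho_1}(m^{-2}).
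\]

For a $b$-regular $\nu$, define $x_j$ by $\nu([x_j,1])=(1-j/m)^2$. With $i:=m-j+1$ and $u\in E_j$,
\[
|I_j|\le\frac{2i-1}{bm^2},\qquad\frac{|E_j\cap(u,1)|}{1-u}\le\frac{2i-1}{i^2}.
\]
Thus $T(u)\le4(1-u)/(bm^2)$. By Theorem \ref{thm:known}(iii) and cash additivity, $\rho_1(f(q))\le\rho_1(\varphi(q))+4/(bm^2)$.
\end{proof}

\section{Convergence results}
Let $\nu_N$ be the empirical measure of the first $N$ terms of an i.i.d.\ sequence with law $\nu$. Write
\[
q:=q_\nu,\qquad q_N:=q_{\nu_N},\qquad\varepsilon_N:=\sup_x|F_{\nu_N}(x)-F_\nu(x)|.
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma}, for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:dkw}
\varepsilon_N\le\sqrt{\log(2/\alpha)/(2N)}\qquad\text{with probability at least }1-\alpha.
\end{equation}
Given $m\in\N\cup\{\infty\}$ and a training tolerance $\eta\ge0$, we study any function $\varphi_N$ such that
\begin{equation}\label{eq:erm}
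\varphi_N\in\cN_m,\qquad R_{\nu_N}(\varphi_N)\le\inf_{f\in\cN_m}R_{\nu_N}(f)+\eta .
\end{equation}
The estimator of \cite[Theorem 3.3]{BDM} corresponds to $m=\infty$ and $\eta=0$.

\begin{theorem}\label{thm:cons}
Let $p\in[1,\infty]$, let $\rho_1,\rho_2$ be risk measures on $L^p$, and let $q\in L^p$. Almost surely,
\[
\sup_{f\in\cA}|R_{\nu_N}(f)-R_\nu(f)|\to0\qquad\text{and}\qquad V(\nu_N)\to V(\nu).
\]
On the same event, if \eqref{eq:erm} holds with $m=m_N\to\infty$ and $\eta=\eta_N\to0$, every limit point of $(\varphi_N)$ is optimal for $\nu$. If moreover $\rho_1$ is strictly convex, $\varphi$ is optimal and $x_0$ belongs to the support of $\nu$, then $\varphi_N-\varphi_N(x_0)\to\varphi-\varphi(x_0)$ uniformly on compact subsets of the support.
\end{theorem}

With the normalization $x_0=0$ made in \cite{BDM}, this contains their Theorem 3.3. We next state the rates. A bounded loss can be moved into $[0,1]$ by a translation and a change of monetary unit.

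\begin{theorem}\label{thm:rates}
Let $\rho_1$ have modulus $\psi$ and let $\rho_2$ be any risk measure. Let $\nu$ be a law on $[0,1]$, let $\varphi$ be optimal for $\nu$, and let $\varphi_N$ satisfy \eqref{eq:erm}. Then, for every sample in $[0,1]^N$,
\[
\Var_\nu(\varphi_N-\varphi)\le4\,\psi^{-1}(\gamma+\eta),
\]
where one may take
\begin{enumerate}
\item[(a)] $\gamma=\omega(\varepsilon_N)+\omega(m^{-2})$, with no further assumption;
\item[(b)] $\gamma=2(\varepsilon_N+m^{-2})/b$, if $\nu$ is $b$-regular;
\item[(c)] $\gamma=L(\varepsilon_N^2/b^2+m^{-2})$, if $\nu$ is $b$-regular and one of $\rho_1,\rho_2$ is $L$-smooth.
\end{enumerate}
If $\nu$ is $b$-regular, then also
\[
\osc(\varphi_N-\varphi)\le\big(96\,b^{-1}\psi^{-1}(\gamma+\eta)\big)^{1/3}.
\]
\end{theorem}

By Lemma \ref{lem:modulus} and \eqref{eq:dkw}, case (a) gives a rate under the hypotheses of \cite{BDM}, uniformly over all laws on $[0,1]$. For $\eta=0$, the variance is of order $\psi^{-1}(N^{-1/2})$ in case (b) once $m\ge N^{1/4}$, and likewise in case (a) if $\omega$ is at most linear. In case (c) it is of order $\psi^{-1}(N^{-1})$ once $m\ge N^{1/2}$.

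Two lemmas prepare the proofs. The first shows that the inf-convolution is at least as convex as $\rho_1$ along optimal shares, and at least as smooth as either agent.

\begin{lemma}\label{lem:gap}
Let $X,X'\in L^\infty$, $M:=(X+X')/2$, $\Delta:=(X-X')/2$ and $\rho:=\rho_1\square\rho_2$.
\begin{enumerate}
\item[(i)] Let $(Y,Z)$ be an optimal allocation of $X$, and let $Y'+Z'=X'$ with $\rho_1(Y')+\rho_2(Z')\le\rho(X')+\delta$. Then $J_{\rho_1}(Y,Y')\le J_\rho(X,X')+\delta/2$.
\item[(ii)] If $(Y_1,Y_2)$ is an optimal allocation of $M$, then $J_\rho(X,X')\le J_{\rho_i}(Y_i+\Delta,Y_i-\Delta)$ for $i=1,2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), the average of the two allocations is an allocation of $M$. Hence
\[
\rho(M)\le\tfrac12\big(\rho(X)+\rho(X')+\delta\big)-J_{\rho_1}(Y,Y')-J_{\rho_2}(Z,Z'),
\]
and $J_{\rho_2}\ge0$. In (ii), giving $\pm\Delta$ to agent $i$ shows that $\rho(M\pm\Delta)-\rho(M)\le\rho_i(Y_i\pm\Delta)-\rho_i(Y_i)$. Average over the two signs.
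\end{proof}

\begin{lemma}\label{lem:norms}
If $\nu$ is a law on $[0,1]$, then $\|q_N-q\|_2^2\le\|q_N-q\|_1\le\varepsilon_N$. If $\nu$ is $b$-regular, then $\|q_N-q\|_\infty\le\varepsilon_N/b$, and $\osc(g)^3\le24\Var_\nu(g)/b$ for every $1$-Lipschitz $g$.
\end{lemma}
\begin{proof}
The first claim follows from $|q_N-q|\le1$ and $\|q_N-q\|_1=\int_0^1|F_{\nu_N}-F_\nu|$. Let $\nu$ be $b$-regular. Since $F_{\nu_N}(q_N(u)-)\le u\le F_{\nu_N}(q_N(u))$ and $F_\nu$ is continuous,
\[
b\,|q_N(u)-q(u)|\le|F_\nu(q_N(u))-u|\le\varepsilon_N .
\]
Finally, let $r:=\osc(g)/2\le1/2$ and $c\in\R$. Some $x\in[0,1]$ has $|g(x)-c|\ge r$, and $[0,1]$ contains one of $[x-r,x]$ and $[x,x+r]$. Thus $\int(g-c)^2d\nu\ge b\int_0^r(r-t)^2dt=br^3/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
By the Glivenko--Cantelli theorem, almost surely $q_N\to q$ a.e.\ on $(0,1)$. If $p<\infty$, the law of large numbers also gives $\|q_N\|_p\to\|q\|_p$, and hence $\|q_N-q\|_p\to0$. If $p=\infty$, almost surely $q(0+)\le q_N\le q(1-)$ for all $N$. Fix an outcome with these properties. We claim that, for every risk measure $\rho$ and along any subsequence,
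\begin{equation}\label{eq:cc}
f_N\to f\text{ in }\cA\quad\Longrightarrow\quad\rho(f_N(q_N))\to\rho(f(q)).
\end{equation}

For $p<\infty$ we have $\|f_N(q_N)-f(q)\|_p\le\|q_N-q\|_p+\|f_N(q)-f(q)\|_p\to0$ by dominated convergence, and $\rho$ is norm continuous.

For $p=\infty$, $f_N\to f$ uniformly on $[q(0+),q(1-)]$, so we may assume $f_N=f$. Theorem \ref{thm:known}(ii) gives $\liminf_N\rho(f(q_N))\ge\rho(f(q))$. For the opposite inequality, note that for each $u_0\in(0,1)$,
\[
\tau_N:=\sup_{u\in(0,1)}\frac1{1-u}\int_u^1(q_N-q)^+\le\max\Big\{\frac{\|q_N-q\|_1}{1-u_0},\ q(1-)-q(u_0)\Big\}.
\]
Letting $N\to\infty$ and then $u_0\uparrow1$ shows that $\tau_N\to0$. Since $f(q_N)-f(q)\le(q_N-q)^+$, Theorem \ref{thm:known}(iii) gives $\rho(f(q_N))\le\rho(f(q))+\tau_N$. This proves \eqref{eq:cc}.

The same argument with $q$ in place of $q_N$ shows that $R_\nu$ is continuous on $\cA$. Since $\cA$ is compact and invariant under $f\mapsto\Id-f$, \eqref{eq:cc} implies that $R_{\nu_N}\to R_\nu$ uniformly. The minima therefore converge. By density, $\inf_{\cN_m}R_\nu\to V(\nu)$ as $m\to\infty$. It follows that $R_\nu(\varphi_N)\to V(\nu)$, so every limit point of $(\varphi_N)$ is optimal. Under strict convexity each limit point differs from $\varphi$ by a constant on the support of $\nu$, and compactness gives the last assertion.
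\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Put $J:=J_{\rho_1\square\rho_2}(q,q_N)$ and $\delta:=R_{\nu_N}(\varphi_N)-V(\nu_N)$. The functions $\varphi(q)$ and $\varphi_N(q_N)$ are increasing with values in $[0,1]$. By Lemma \ref{lem:gap}(i),
\begin{equation}\label{eq:basic}
\psi\big(\Var(\varphi_N(q_N)-\varphi(q))\big)\le J+\delta/2 .
\end{equation}
When using Lemma \ref{lem:gap}(ii), we choose an optimal allocation of $(q+q_N)/2$ given by an element of $\cA$. Then $Y_i\pm\Delta$ takes values in $[-1,2]$. We now bound $J$ and $\delta$, using Lemma \ref{lem:norms} throughout.

In case (a), Lemma \ref{lem:gap}(ii) gives $J\le\omega(\|\Delta\|_1)\le\omega(\varepsilon_N)$. Theorem \ref{thm:approx}, applied to $\nu_N$, gives $\delta\le\omega(m^{-2})+\eta$.

In case (c), the same two results give $J\le L\|q_N-q\|_2^2\le L\varepsilon_N^2/b^2$ and $\delta\le Lm^{-2}+\eta$.

In case (b), Lipschitz continuity for $\|\cdot\|_\infty$ gives
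\[
J\le\frac{\varepsilon_N}{2b},\qquad|V(\nu_N)-V(\nu)|\le\frac{\varepsilon_N}b,\qquad\sup_{\cA}|R_{\nu_N}-R_\nu|\le\frac{2\varepsilon_N}b .
\]
Theorem \ref{thm:approx}, applied to $\nu$, then yields $\delta\le3\varepsilon_N/b+4/(bm^2)+\eta$.

In all three cases $J+\delta/2\le\gamma+\eta$ and $\|q_N-q\|_2^2\le\gamma\le\psi^{-1}(\gamma+\eta)$. Since $\varphi_N$ is $1$-Lipschitz, \eqref{eq:basic} gives
\[
\Var_\nu(\varphi_N-\varphi)\le2\Var(\varphi_N(q_N)-\varphi(q))+2\|q_N-q\|_2^2\le4\psi^{-1}(\gamma+\eta).
\]
The slopes of $\varphi_N$ and $\varphi$ lie in $[0,1]$, so their difference is $1$-Lipschitz. Lemma \ref{lem:norms} gives the bound on its oscillation.
\end{proof}

\paragraph{The case of a spectral counterparty}
When $\rho_1$ is entropic, case (c) gives the uniform rate $N^{-1/3}$. Section \ref{sec:lower} shows that this is the best possible for a general $\rho_2$. A spectral $\rho_2$, as in the heterogeneous experiments of \cite{BDM}, allows the rate $N^{-1/2}$.

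\begin{proposition}
Let $\rho_1=\Entr_\beta$ and $\rho_2=S_h$, and let $\nu$ be $b$-regular. If $\varphi$ and $\varphi_N$ are optimal for $\nu$ and $\nu_N$, then $\osc(\varphi_N-\varphi)\le4\varepsilon_N/b$.
\end{proposition}
\begin{proof}
Let $(Y,Z)$ and $(Y',Z')$ be the corresponding allocations of $q$ and $q_N$, with cash transferred so that $\Entr_\beta(Y)=\Entr_\beta(Y')=0$. Fix $r>\|q_N-q\|_\infty$ and put $D:=(Z-Z'-r)^+$.

The functions $Z-D=\min\{Z,Z'+r\}$ and $Z'+D=\max\{Z',Z-r\}$ are increasing. Hence $S_h(Z-D)+S_h(Z'+D)=S_h(Z)+S_h(Z')$. Optimality of both allocations then gives $\Entr_\beta(Y+D)+\Entr_\beta(Y'-D)\ge0$. Using $\log x\le x-1$, we obtain
\[
\E\big[(e^{D/\beta}-1)(e^{Y/\beta}-e^{(Y'-D)/\beta})\big]\ge0 .
\]
On $\{D>0\}$ we have $Y'-D-Y=q_N-q+r>0$, so the integrand is negative there. Thus $D=0$ a.e. By symmetry, $\|Z-Z'\|_\infty\le\|q_N-q\|_\infty\le\varepsilon_N/b$. As $\Id-\varphi_N$ is $1$-Lipschitz, $\varphi_N-\varphi$ is within $2\varepsilon_N/b$ of a constant $\nu$-a.e., and hence everywhere on $[0,1]$.
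\end{proof}

\section{Optimality of the rates}\label{sec:lower}
In this section risk measures are defined on $L^\infty$, and $c,C$ denote positive absolute constants. An \emph{estimator} is any measurable map $T_N:[0,1]^N\to\mathcal C([0,1])$; it may depend on $\rho_1$ and $\rho_2$. Let $\mathcal P$ be the set of laws on $[0,1]$ with a density between $1/2$ and $2$. Let $\varphi_\nu$ be optimal for $\nu$. Since $\rho_1$ will always be strictly convex, the errors below do not depend on this choice. For $v>0$, consider the inequalities
\begin{equation}\label{eq:lb}
\sup_{\nu\in\mathcal P}\nu^{\otimes N}\big(\Var_\nu(T_N-\varphi_\nu)\ge cv\big)\ge\frac14,\qquad
\sup_{\nu\in\mathcal P}\nu^{\otimes N}\big(\osc(T_N-\varphi_\nu)\ge cv^{1/3}\big)\ge\frac14 .
\end{equation}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ for which the following statements hold. In each of them the risk measures have the Lebesgue property and do not depend on $N$, and the conclusion holds for every $N\ge1$ and every estimator $T_N$.
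\begin{enumerate}
\item[(i)] For $\rho_1=\Entr$, there is a risk measure $\rho_2$ such that \eqref{eq:lb} holds with $v=1/N$.
\item[(ii)] For $\rho_1=\Entr$, there is a risk measure $\rho_2$ such that the first inequality in \eqref{eq:lb} holds with $v=N^{-1/2}$ and with $\mathcal P$ replaced by the set of Bernoulli laws.
\item[(iii)] For every modulus $\psi$ and each $s\in\{1,2\}$, there are risk measures $\rho_1,\rho_2$ such that \eqref{eq:lb} holds with
\[
v=\min\{1,\psi^{-1}(N^{-s/2})\}.
\]
Here $\rho_1$ is strictly convex with modulus $t\mapsto\psi(ct)$, and $\omega_{\rho_2}(t)\le2t$. If $s=2$, then $\rho_2$ is $C$-smooth. If $\psi(t)=t$, then $\rho_1=\kappa\Entr+(1-\kappa)\rho$ for a risk measure $\rho$ and an absolute constant $\kappa\in(0,1)$.
\end{enumerate}
\end{theorem}

Part (iii) with $s=1$ matches case (b) of Theorem \ref{thm:rates}, and case (a) when $\omega$ is at most linear. With $s=2$ it matches case (c). Since $\psi^{-1}$ can tend to zero arbitrarily slowly, strict convexity and the Lebesgue property alone imply no universal rate.

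\subsection{Description of the construction}
We first prescribe the shares and a common subgradient, and then find risk measures that fit them. Write $h\in\partial\rho(y)$ if $\rho(Y)\ge\rho(y)+\ip h{Y-y}$ for all $Y\in L^\infty$. Adding two such inequalities shows that
\begin{equation}\label{eq:foc}
h\in\partial\rho(y)\cap\partial\rho'(z)\quad\Longrightarrow\quad(y,z)\text{ is optimal for }\rho\square\rho'(y+z),\ \text{ and }\ h\in\partial(\rho\square\rho')(y+z).
\end{equation}

\begin{lemma}\label{lem:interp}
Let $(z_j,h_j,g_j)_j$ be a family of bounded increasing functions $z_j$, spectral densities $h_j$ and real numbers $g_j$, such that
\begin{equation}\label{eq:interp}
g_{j'}-g_j-\ip{h_j}{z_{j'}-z_j}\ge0\qquad\text{for all }j,j'.
\end{equation}
Then some risk measure $\rho$ satisfies $h_j\in\partial\rho(z_j)$ for all $j$. If all $h_j\le K$, then $\rho$ is $K$-Lipschitz for $\|\cdot\|_1$, and so has the Lebesgue property.
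\end{lemma}
\begin{proof}
The functional $\tilde\rho(Y):=\sup_j\{g_j+S_{h_j}(Y)-\ip{h_j}{z_j}\}$ is convex, increasing, cash additive and law invariant. By \eqref{eq:interp}, $\tilde\rho(z_j)=g_j$, so $\tilde\rho$ is finite on $L^\infty$. The rearrangement inequality $S_{h_j}(Y)\ge\ip{h_j}Y$ gives $h_j\in\partial\tilde\rho(z_j)$. Take $\rho:=\tilde\rho-\tilde\rho(0)$. The Lipschitz bound holds for each $S_{h_j}$ and passes to the supremum.
\end{proof}

The next lemma is Le Cam's two-point bound \cite[Chapter 2]{Ts}. We write $\chi^2(\nu',\nu):=\int(d\nu'/d\nu-1)^2d\nu$.

\begin{lemma}\label{lem:lecam}
Let $\chi^2(\nu',\nu)\le1/(2N)$, and let $\|\varphi-\varphi'\|\ge2r$ for a continuous seminorm on $\mathcal C([0,1])$. For every estimator, one of $\nu^{\otimes N}(\|T_N-\varphi\|\ge r)$ and $\nu'^{\otimes N}(\|T_N-\varphi'\|\ge r)$ is at least $1/4$.
\end{lemma}
\begin{proof}
The total variation distance between the product laws is at most $\frac12((1+\chi^2)^N-1)^{1/2}<\frac12$. The events $\{\|T_N-\varphi\|<r\}$ and $\{\|T_N-\varphi'\|<r\}$ are disjoint. Their probabilities under the respective laws therefore add up to at most $3/2$.
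\end{proof}

We now fix the laws and the perturbations. Put $y_*(u):=u/2$ and $h_*:=H(y_*)$. Then $3/4<h_*<3/2$ and $h_*'=h_*/2$. Choose smooth functions $w_1,w_2$, compactly supported in $(1/2,1)$, with mean zero and orthonormal in $L^2$. For $\theta\in[-1,1]^2$, write $\theta\cdot w:=\theta_1w_1+\theta_2w_2$ and
\[
q^\theta:=\Id+a\,\theta\cdot w,\qquad h^\theta:=h_*+a\,\theta\cdot w .
\]
The constant $a\in(0,1/25]$ is fixed so small that, for all such $\theta$,
\begin{equation}\label{eq:small}
\tfrac34\le(q^\theta)'\le\tfrac54,\qquad\tfrac12\le h^\theta\le2,\qquad\tfrac14\le(h^\theta)'\le1 .
\end{equation}
Then $h^\theta$ is a spectral density, and $q^\theta$ is the quantile function of a law $\nu^\theta\in\mathcal P$. The density of $\nu^\theta$ at $x$ is a smooth function of $(\theta,x)$ and is at least $4/5$. Therefore
\begin{equation}\label{eq:chi}
\chi^2(\nu^{\theta'},\nu^\theta)\le C|\theta'-\theta|^2 .
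\end{equation}

For $0<\ell\le1/2$, let $\zeta_\ell(x):=\frac14\min\{x,\ell\}$. Then $\Id/2\pm\zeta_\ell\in\cA$. As a function on $(0,1)$, $\zeta_\ell$ has variance $(\ell^3/3-\ell^4/4)/16$, and it is constant on $[1/2,1)$. Consequently
\begin{equation}\label{eq:ramp}
\zeta_\ell(q^\theta)=\zeta_\ell,\qquad\ip{w_i}{\zeta_\ell}=0,\qquad\frac{\ell^3}{80}\le\Var\zeta_\ell\le\frac{\ell^3}{48},\qquad\osc(\zeta_\ell)=\frac\ell4 .
\end{equation}
For $\nu\in\mathcal P$ we have $\Var_\nu\ge\frac12\Var$. Applying Lemma \ref{lem:lecam} to the seminorms $\sd$ and $\osc$ gives the following criterion.
\begin{itemize}
\item[$(\ast)$] To prove \eqref{eq:lb}, it suffices to find two laws in $\mathcal P$, with $\chi^2\le1/(2N)$, whose optimal functions differ by $\zeta_\ell$ or $2\zeta_\ell$, where $\ell^3$ is at least an absolute constant times $v$.
\end{itemize}

\subsection{The entropic case}
\begin{lemma}\label{lem:lac}
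Let $(\mu_k)_{k\ge0}$ be laws on $[0,1]$ with quantile functions $Q_k$. Put $d_k:=\sd(Q_k-Q_0)$, and suppose that $d_{k+1}\le d_k/2$ for $k\ge1$. Let $\Id/2+\xi_k\in\cA$, where $\xi_0=0$ and $\sd(\xi_k(Q_k))\le10^{-3}d_k$. Then there is a risk measure $\rho_2$ with the Lebesgue property such that, for $\rho_1=\Entr$ and every $k\ge0$, the function $\Id/2+\xi_k$ is optimal for $\mu_k$.
\end{lemma}
\begin{proof}
Put $\pi_k:=\xi_k(Q_k)$ and
\[
y_k:=\tfrac12Q_k+\pi_k,\qquad z_k:=y_k-2\pi_k,\qquad h_k:=H(y_k),\qquad g_k:=\Entr(y_k)-2\ip{h_0}{\pi_k}.
\]
The functions $y_k,z_k$ are increasing, take values in $[0,1]$ and add up to $Q_k$. Each $h_k$ is a spectral density bounded by $e$. For $k\ne l$,
\[
g_l-g_k-\ip{h_k}{z_l-z_k}=\big[\Entr(y_l)-\Entr(y_k)-\ip{h_k}{y_l-y_k}\big]+2\ip{h_k-h_0}{\pi_l-\pi_k}.
\]
Let $d:=\max\{d_k,d_l\}$. Then $\sd(Q_l-Q_k)\ge d/2$ and $\sd(\pi_l-\pi_k)\le0.002\,d$, so $\sd(y_l-y_k)\ge0.248\,d$. By \eqref{eq:ent2}, the bracket is at least $(0.248\,d)^2/(2e)\ge0.011\,d^2$.

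The function $h_k-h_0$ has mean zero, and \eqref{eq:ent1} gives $\|h_k-h_0\|_2\le e\sd(y_k-y_0)\le ed$. The last term is therefore at least $-0.004\,ed^2\ge-0.011\,d^2$. Thus \eqref{eq:interp} holds. Lemma \ref{lem:interp} provides $\rho_2$, and \eqref{eq:foc} gives optimality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i) and (ii)]
For (i), let $\mu_0$ be uniform and $\mu_k:=\nu^{(2^{-k},0)}$ for $k\ge1$, so that $d_k=a2^{-k}$. Take $\xi_k:=\zeta_{\ell_k}$ with $\ell_k^3=10^{-6}d_k^2$. By \eqref{eq:ramp}, Lemma \ref{lem:lac} applies. Given $N$, choose the least $k\ge1$ with $C4^{-k}\le1/(2N)$, where $C$ is the constant in \eqref{eq:chi}. Then $\ell_k^3\ge c/N$, and $(\ast)$ applies to $\mu_0$ and $\mu_k$.

For (ii), let $\mu_0$ and $\mu_k$, $k\ge1$, be the Bernoulli laws with parameters $1/2$ and $1/2+8^{-k}$. Then $d_k^2=8^{-k}(1-8^{-k})$, and Lemma \ref{lem:lac} applies with $\xi_k:=10^{-3}d_k\,\Id$. Choose the least $k\ge1$ with $\chi^2(\mu_k,\mu_0)=4\cdot64^{-k}\le1/(2N)$. Then $d_k^2\ge cN^{-1/2}$. Under both laws, the variance of a function $g$ is at least $\frac15|g(1)-g(0)|^2$. Apply Lemma \ref{lem:lecam} with the seminorm $|g(1)-g(0)|$.
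\end{proof}

\subsection{An arbitrary modulus}
We start with a risk measure that has the required modulus and is as flat at $y_*$ as this modulus permits. Define
\[
B(Y):=\Entr(Y)-\Entr(y_*)-\ip{h_*}{Y-y_*},\qquad\Theta(Y):=S_{h_*}(Y)+\psi(B(q_Y))-\psi(B(0)).
\]
The functional $B$ is convex and nonnegative on $L^\infty$. If $\psi(t)=t$, then $\Theta=\Entr$.

\begin{lemma}\label{lem:theta}
$\Theta$ is a strictly convex risk measure with the Lebesgue property and with modulus $t\mapsto\psi(t/(8e))$. If $y\in L^\infty$ is increasing and $\lambda$ is the right derivative of $\psi$ at $B(y)$, then $\lambda H(y)+(1-\lambda)h_*\in\partial\Theta(y)$.
\end{lemma}
\begin{proof}
The function $\psi$ is the maximum of its supporting lines, whose slopes can be taken in $[0,1]$. Moreover, $B(q_Y)$ equals $\Entr(Y)-S_{h_*}(Y)$ up to a constant. For suitable $c_\lambda\in(-\infty,\infty]$ we therefore have
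\begin{equation}\label{eq:theta}
\Theta(Y)=\max_{0\le\lambda\le1}\big\{\lambda\Entr(Y)+(1-\lambda)S_{h_*}(Y)-c_\lambda\big\},
\end{equation}
and the maximum is attained at the right derivative of $\psi$ at $B(q_Y)$. This shows that $\Theta$ is a risk measure and gives the subgradient. It also shows that $\Theta$ is $\|\cdot\|_1$-Lipschitz on uniformly bounded sets, which gives the Lebesgue property.

Suppose that $\Theta$ is affine on a segment $[Y,Y']$ with $Y-Y'$ nonconstant. If $B(q_M)>0$ at an interior point $M$, the maximum in \eqref{eq:theta} is attained there at some $\lambda>0$. A strictly convex function then touches an affine one from below at an interior point, which is impossible. Hence $B(q_M)=0$ at all interior points. By \eqref{eq:ent2}, $q_M-y_*$ is then constant, so $\Var M$ does not vary along the segment. This contradicts $\Var(Y-Y')>0$.

Finally, let $y,y'$ be increasing with values in $[0,1]$, and let $M$ be their midpoint. The average of $B(y)$ and $B(y')$ is $B(M)+J_{\Entr}(y,y')$. Since $\psi$ is convex and superadditive, \eqref{eq:ent1} gives
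\[
J_\Theta(y,y')\ge\psi\big(B(M)+J_{\Entr}(y,y')\big)-\psi(B(M))\ge\psi\big(J_{\Entr}(y,y')\big)\ge\psi\Big(\frac{\Var(y-y')}{8e}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(iii)]
\emph{Step 1: laws, shares and subgradients.} The indices are $j=(k,\sigma)$, with $k\ge1$ and $\sigma=\pm1$. Let $\Lambda(\theta):=\theta_1^2+|\theta_2|^s$ and
\[
t_k:=2^{-k},\qquad\theta^j:=(t_k,\sigma t_k^{2/s}),\qquad v_k:=\min\{1,\psi^{-1}(t_k^2)\}\ge t_k^2,\qquad\ell_k:=\tfrac12v_k^{1/3}.
\]
Both $\theta^j$ and $\nabla\Lambda(\theta^j)$ lie in $[-1,1]^2$. For two distinct indices $j$ and $j'=(k',\sigma')$, we write $t:=\max\{t_k,t_{k'}\}$. Then
\begin{equation}\label{eq:D}
D(j',j):=\Lambda(\theta^{j'})-\Lambda(\theta^j)-\nabla\Lambda(\theta^j)\cdot(\theta^{j'}-\theta^j)\ge t^2/4 .
\end{equation}
Indeed, each coordinate contributes a nonnegative amount. If $k\ne k'$, the first contributes $(t_k-t_{k'})^2\ge t^2/4$. If $k=k'$, the second contributes $2st^2$.

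Define
\[
y_j:=\tfrac12q^{\theta^j}+\sigma\zeta_{\ell_k},\qquad z_j:=\tfrac12q^{\theta^j}-\sigma\zeta_{\ell_k},\qquad h_j:=h^{\nabla\Lambda(\theta^j)}.
\]
By \eqref{eq:ramp}, $(y_j,z_j)$ is the allocation of $q^{\theta^j}$ induced by $\Id/2+\sigma\zeta_{\ell_k}$. Both shares take values in $[0,1]$ and have slopes in $[1/4,3/4]$. Put
\[
g_j:=\ip{h_*}{y_j}+\tfrac{a^2}2\Lambda(\theta^j),\qquad\bar g_j:=\ip{h_*}{z_j}+\tfrac{a^2}2\Lambda(\theta^j).
\]
The functions $w_1,w_2$ are orthonormal and orthogonal to every $\zeta_\ell$. Hence
\begin{equation}\label{eq:margin}
g_{j'}-g_j-\ip{h_j}{y_{j'}-y_j}=\bar g_{j'}-\bar g_j-\ip{h_j}{z_{j'}-z_j}=\tfrac{a^2}2D(j',j).
\end{equation}
This positive margin leaves room to make $\rho_1$ uniformly convex and $\rho_2$ smooth.

\emph{Step 2: the first agent.} Let $r_j=\lambda_jH(y_j)+(1-\lambda_j)h_*\in\partial\Theta(y_j)$ be given by Lemma \ref{lem:theta}. We claim that
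\begin{equation}\label{eq:flat}
\Theta(y_{j'})-\Theta(y_j)-\ip{r_j}{y_{j'}-y_j}\le2t^2 .
\end{equation}
The left-hand side equals $\psi(B(y_{j'}))-\psi(B(y_j))+\ip{r_j-h_*}{y_j-y_{j'}}$. Now $r_j-h_*$ is a subgradient at $y_j$ of the nonnegative convex functional $\psi\circ B$. The left-hand side is therefore at most
\[
\psi(B(y_{j'}))+\psi(B(2y_j-y_{j'})).
\]
By \eqref{eq:ramp} and $a\le1/25$,
\[
\sd(y_j-y_*)\le at_k+\sqrt{v_k/384}\le\sqrt{v_k}/10 .
\]
Let $\bar v:=\max\{v_k,v_{k'}\}$. Both $y_{j'}$ and $2y_j-y_{j'}$ take values in $[-1,2]$, and their differences from $y_*$ have variance at most $0.09\,\bar v$. By \eqref{eq:ent2}, $B$ is at most $0.045\,e^3\bar v\le\bar v$ at both. Since $\psi(\bar v)\le t^2$, this proves \eqref{eq:flat}.

Set $\kappa:=a^2/16$. We have $0\le r_j\le e$ and $0\le r_j'\le e$. By \eqref{eq:small}, the functions $(h_j-\kappa r_j)/(1-\kappa)$ are thus uniformly bounded spectral densities. By \eqref{eq:D}, \eqref{eq:margin} and \eqref{eq:flat}, the triples
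\[
\Big(y_j,\ \frac{h_j-\kappa r_j}{1-\kappa},\ \frac{g_j-\kappa\Theta(y_j)}{1-\kappa}\Big)
\]
satisfy \eqref{eq:interp}, because $a^2t^2/8=2\kappa t^2$. Let $\rho$ be the risk measure given by Lemma \ref{lem:interp}, and put $\rho_1:=\kappa\Theta+(1-\kappa)\rho$. Then $h_j\in\partial\rho_1(y_j)$ for all $j$. By Lemma \ref{lem:theta}, $\rho_1$ is strictly convex and has the Lebesgue property. Since $\kappa\psi(x)\ge\psi(\kappa x)$, it has modulus $x\mapsto\psi(\kappa x/(8e))$.

\emph{Step 3: the second agent.} If $s=1$, apply Lemma \ref{lem:interp} to $(z_j,h_j,\bar g_j)$. This gives a risk measure $\rho_2$ which is $2$-Lipschitz for $\|\cdot\|_1$ and satisfies $h_j\in\partial\rho_2(z_j)$.

If $s=2$, put $\beta:=1/16$ and $x_j:=\beta\log h_j$, so that $H_\beta(x_j)=h_j$. By \eqref{eq:small}, $x_j'\le1/8$, so $z_j-x_j$ is increasing. In this case $D(j',j)=|\theta^{j'}-\theta^j|^2$. Using $\log x\le x-1$ and $h_{j'}\ge1/2$, we get
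\[
\ip{h_j}{x_j-x_{j'}}\le\beta\int_0^1\frac{(h_j-h_{j'})^2}{h_{j'}}\le8\beta a^2|\theta^{j'}-\theta^j|^2=\tfrac{a^2}2D(j',j).
\]
Together with \eqref{eq:margin}, this shows that the triples $(z_j-x_j,h_j,\bar g_j)$ satisfy \eqref{eq:interp}. Let $\rho_3$ be the resulting risk measure, and put $\rho_2:=\Entr_\beta\square\rho_3$. By \eqref{eq:foc}, $h_j\in\partial\rho_2(z_j)$.

The risk measure $\rho_2$ inherits from $\rho_3$ the Lipschitz constant $2$ for $\|\cdot\|_1$. For $[-1,2]$-valued $X,X'$, apply Lemma \ref{lem:gap}(ii) to the pair $\Entr_\beta,\rho_3$, with an optimal allocation given by an element of $\cA$. Each of $Y_1\pm\Delta$ takes values in an interval of length $6$. Hence \eqref{eq:ent1} gives $J_{\rho_2}(X,X')\le C\|X-X'\|_2^2$, and $\rho_2$ is $C$-smooth.

\emph{Step 4: conclusion.} By \eqref{eq:foc}, the function $\Id/2+\sigma\zeta_{\ell_k}$ is optimal for $\nu^{\theta^j}$, for every $j=(k,\sigma)$. The optimal functions for the indices $(k,1)$ and $(k,-1)$ differ by $2\zeta_{\ell_k}$. By \eqref{eq:chi}, the two laws satisfy $\chi^2\le Ct_k^{4/s}$. Given $N$, choose the least $k\ge1$ for which this bound is at most $1/(2N)$. Then $t_k^2\ge cN^{-s/2}$ with $c\le1$. Since $\psi^{-1}$ is concave,
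\[
8\ell_k^3=v_k\ge c\min\{1,\psi^{-1}(N^{-s/2})\}.
\]
The criterion $(\ast)$ completes the proof.
\end{proof}

\subsection{The size of the network}
Our last result shows that the order $m^{-2}$ in Theorem \ref{thm:approx} is sharp. It also shows that the widths listed in the Introduction are necessary for the stated $L^2$ rates.

\begin{proposition}
Let $\rho_1=\Entr$ and $\rho_2=S_{h_*}$. For every $m\in\N$ there is $\nu\in\mathcal P$ such that every $f\in\cN_m$ satisfies
\[
\Var_\nu(f-\varphi_\nu)\ge cm^{-2}\qquad\text{and}\qquad R_\nu(f)-V(\nu)\ge cm^{-2}.
\]
\end{proposition}
\begin{proof}
Let $M:=4m$ and $F(x):=x+\sin(2\pi Mx)/(4\pi M)$. On $[0,1]$ this is the distribution function of a law $\nu\in\mathcal P$, and $F/2\in\cA$. Under $F/2$, the first agent receives $y_*$ and the second receives an increasing function. Thus $h_*$ is a common subgradient, and $\varphi_\nu=F/2$ by \eqref{eq:foc}.

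Let $f\in\cN_m$. It is affine on at least $2m$ of the $M$ periods of the sine in $[0,1]$. By scaling, on each period the squared $L^2$ distance from $F/2$ to the affine functions is a positive absolute constant times $M^{-3}$. This proves the first inequality. Lemma \ref{lem:gap}(i) with $X=X'=q_\nu$, followed by \eqref{eq:ent1}, gives $R_\nu(f)-V(\nu)\ge\Var_\nu(f-\varphi_\nu)/(4e)$. This proves the second.
\end{proof}

\end{document}
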